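# When Can Agnostic Nyström Regression Drop the Ridge? A Threshold at √n Centers for Kernels with Flat Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In the benign case of Li, Liu and Wang (2023), Nyström kernel ridge regression attains the rate $n^{-2r/(2r+\gamma)}$ with $M=n^{\gamma/(2r+\gamma)}$ centers, where $r$ measures regularity and $\gamma$ capacity. Since $M/n$ already equals this rate, the ridge looks redundant. We determine how far it can be lowered for uniformly sampled centers, bounded outputs, $\gamma\in(0,1)$, and kernels whose leverage function is constant up to a fixed factor. Rates are worst-case over this class and hold up to logarithms.

With $M\le\sqrt n/\log n$, unregularized least squares on the Nyström space is stable, whatever the spectrum. With $M/\sqrt n\to\infty$, its risk can be arbitrarily large. Consequently, the ridge can be dropped exactly when $r\ge\gamma/2$. For $r<\gamma/2$, the best rate without a ridge is $n^{-r/\gamma}$, and the smallest ridge that preserves the original guarantee is $n^{-1/\gamma}$. This ridge is needed even with noiseless labels, exactly constant leverage, and eigenvalues of exact order $j^{-1/\gamma}$.

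## 1. Introduction

The Nyström method restricts kernel ridge regression (KRR) to the span of $M$ sampled kernel sections (Williams & Seeger, 2001). Rudi et al. (2015) showed that this preserves optimal rates when the target lies in the hypothesis space. They also proposed viewing $M$ as a regularization parameter, although their guarantee keeps a positive ridge. Li et al. (2023) treat the agnostic setting $r<1/2$. In their benign case, every $r\in(0,1]$ is covered by

$$M\approx n^{\theta_*},\qquad \theta_*=\frac{\gamma}{2r+\gamma},\qquad \lambda=\lambda_*=n^{-1/(2r+\gamma)}.$$

With this many centers, the in-sample variance is at most of order $M/n=n^{-2r/(2r+\gamma)}$ even if $\lambda=0$. The approximation error has the same order, up to logarithms. *Can the theorem therefore be strengthened to cover every ridge in $[0,\lambda_*]$, so that subsampling alone regularizes?*

For kernels with flat leverage, the answer is yes throughout the realistic setting $r\ge1/2$, and it changes inside the agnostic setting at $r=\gamma/2$. The reason is the birthday problem. Rougher targets need more than $\sqrt n$ centers. Two centers can then fall in a region of mass $1/n$ that contains no other training point. The difference of their kernel sections can be almost invisible on the sample and large elsewhere in that region.

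### 1.1. Related Work

**1) Nyström regression.** Targets of low smoothness were studied by Kriukova et al. (2017), Lu et al. (2019), Lin & Cevher (2018) and Li et al. (2023). Wang & Wang (2026) analyze projected spectral algorithms and remark that lower bounds accounting for the projection are largely open. All these estimators have explicit regularization. Yang et al. (2017) show that uniform sampling can miss important columns. Our examples have constant leverage, and fail because centers collide.

**2) Stability of least squares.** Cohen et al. (2013) compare empirical and population norms on a fixed space through its Christoffel function. Lemma A.3 follows their matrix Chernoff argument. A Nyström space is random, and the capacity assumptions do not bound its Christoffel function. Clipping the output is another way to stabilize least squares (Györfi et al., 2002, Chapter 11). We study the unclipped estimator, as Li et al. do.

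**3) Kernel interpolation.** For $M=n$ and noisy labels, interpolation with Sobolev kernels is inconsistent in fixed dimension (Rakhlin & Zhai, 2019; Buchholz, 2022). The link between close nodes and ill-conditioning is classical (Schaback, 1995). Lemma A.4 separates the diagonal of a kernel matrix from the rest, an idea used for example by Barzilai & Shamir (2024).

### 1.2. Contributions

All results assume uniform centers, bounded outputs and flat leverage. The hard instances depend on $n$, but the constants in their assumptions do not.

**1) A threshold for regularization by subsampling.** Theorem 3.7 proves stability slightly below $\sqrt n$ centers, with no assumption on eigenvalue decay. Theorem 3.8 shows that it fails above $\sqrt n$. For $r<\gamma/2$, even an oracle choice of $M$ then cannot recover the optimal rate.

**2) The dependence on the ridge.** For $M=\lfloor n^\theta\rfloor$ with $1/2<\theta\le\theta_*$, Theorem 3.9 gives the worst-case risk, up to logarithms, for every $\lambda\in[0,M^{-1/\gamma}]$. It also treats exact polynomial decay, with matching bounds when $\theta(4\gamma-2)\le\gamma$. That condition holds for every $\gamma\le2/3$.

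**3) Amplification without noise.** We construct a symmetric kernel for which the target can be fitted only through colliding centers. Least squares then amplifies the approximation error itself. This is what makes the lower bound on the ridge sharp.

## 2. Backgrounds

Let $(x_i,y_i)_{i\le n}$ be i.i.d. from $\rho$, with $|y|\le B$ and $f_\rho(x)=\mathbb E[y\mid x]$. Let $K$ be a continuous kernel on a compact metric space $\mathcal X$, with $K(x,x)\le\kappa^2$ and $\kappa\ge1$. Its RKHS is $\mathcal H$, and $K_x=K(x,\cdot)$.

We write $\|f\|_\rho$ for the $L^2(\rho_X)$ norm and $\|f\|_n^2=\frac1n\sum_i f(x_i)^2$. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$.

### 2.1. KRR with Nyström Method

The centers are $x_1,\dots,x_M$, which is equivalent to uniform sampling without replacement. Put $\mathcal H_M=\operatorname{span}\{K_{x_j}:j\le M\}$ and $\mathbf K_{MM}=(K(x_i,x_j))_{i,j\le M}$. For $\lambda\ge0$, the estimator is

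$$\widehat f_{M,\lambda}=\arg\min_{f\in\mathcal H_M}\ \|f-y\|_n^2+\lambda\|f\|_K^2 .$$

It is unique even at $\lambda=0$, because an element of $\mathcal H_M$ that vanishes at all centers is zero. It satisfies

$$\langle\widehat f_{M,\lambda}-y,u\rangle_n+\lambda\langle\widehat f_{M,\lambda},u\rangle_K=0\qquad(u\in\mathcal H_M).\tag{1}$$

### 2.2. Stability of the Nyström Space

Let $\Gamma_\lambda$ be the smallest $\Gamma\ge1$ such that

$$\|f\|_\rho^2\le\Gamma\big(\|f\|_n^2+\lambda\|f\|_K^2\big)\qquad(f\in\mathcal H_M).$$

This random number measures how much of a function can be hidden from the training objective. Note that $\Gamma_\lambda\le\Gamma_0$.

## 3. Main Results

Fix $r\in(0,1]$ and $\gamma\in(0,1)$.

**Definition 3.1** (Operators and effective dimensions). Let $L$ be the integral operator of $K$ on $L^2(\rho_X)$, and let $C=\mathbb E[K_x\otimes K_x]$ and $C_t=C+tI$. The leverage function is

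$$\mathcal N_x(t)=\langle K_x,C_t^{-1}K_x\rangle_K=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_\rho^2+t\|f\|_K^2}.$$

Its mean is $\mathcal N(t)=\operatorname{Tr}L(L+tI)^{-1}$, and its supremum is $\mathcal N_\infty(t)$.

**Assumption 3.2** (Regularity). $f_\rho=L^rg$ with $\|g\|_\rho\le R$.

**Assumption 3.3** (Capacity and compatibility). $\mathcal N_\infty(t)\le Ft^{-\gamma}$ for all $t>0$.

This is the benign case $\alpha=\gamma$ of Li et al.

**Assumption 3.4** (Flat leverage). $\mathcal N_x(t)\ge\mathcal N_\infty(t)/G$ for all $x$ and all $t\in(0,1]$.

Assumption 3.4 holds with $G=1$ whenever a transitive group preserves $K$ and $\rho_X$. Examples are translation-invariant kernels on a torus and dot-product kernels on a sphere, under the uniform measure. Population leverage sampling is then the same as uniform sampling. A density bounded above and below changes only $G$.

**Definition 3.5** (Worst-case risk). Fix $B,R\ge1$, and fix $\kappa,F,G$ sufficiently large in terms of $\gamma$.

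- The *flat class* consists of the pairs $(K,\rho)$ satisfying Assumptions 3.2–3.4.
- The *exact class* is the subclass in which also $\mathcal N(t)\ge t^{-\gamma}/G$ for $t\le1$. Its eigenvalues have exact order $j^{-1/\gamma}$.

Let $\mathcal R_{\rm flat}(M,\lambda)$ and $\mathcal R_{\rm exact}(M,\lambda)$ be the suprema, over these classes, of the $0.95$-quantile of $\|\widehat f_{M,\lambda}-f_\rho\|_\rho^2$.

The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log n$. Implicit constants do not depend on $n$ or $\lambda$.

### 3.1. Existing Results for KRR-Nyström

**Proposition 3.6** (Li et al., 2023, Theorem 3.9 with $\alpha=\gamma$). *Under Assumptions 3.2 and 3.3, the choices $\lambda=\lambda_*$ and $M\gtrsim n^{\theta_*}$, up to logarithms, give excess risk $O(n^{-2r/(2r+\gamma)})$ with high probability.*

We quote this for comparison and do not use it in the proofs.

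### 3.2. Sharp Results for a Small or Zero Ridge

**Theorem 3.7** (Below the threshold). *Suppose Assumption 3.4 holds, $M\le n/2$ and $n\ge64\kappa^2\log n>0$. With probability at least $1-(1+256G^2M^2\log n)/n$,*

$$\Gamma_0\le4+128G\log n .$$

*Moreover, if $\log^2n\le M\le\sqrt n/\log n$ and $0\le\lambda\le M^{-1/\gamma}$, then*

$$\mathcal R_{\rm flat}(M,\lambda)=\widetilde O\big(M^{-2r/\gamma}+M/n\big).$$

The first statement covers, for example, the Gaussian kernel on a uniform sphere, however ill-conditioned $\mathbf K_{MM}$ is.

**Theorem 3.8** (Above the threshold). *Let $M_n\le n/2$ satisfy $M_n/\sqrt n\to\infty$, and let $A_n$ be any positive sequence. There are problems in the flat class, with $\mathcal N_\infty=\mathcal N$, such that with probability tending to one, simultaneously for all $M$,*

$$\|\widehat f_{M,0}-f_\rho\|_\rho^2\ \ge\ \begin{cases}\frac12(4M_n)^{-2r/\gamma},&M\le M_n,\\ A_n,&M_n\le M\le n.\end{cases}$$

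The next theorem shows how much ridge is needed to prevent this.

**Theorem 3.9** (Dependence on the ridge). *Let $M=\lfloor n^\theta\rfloor$ with fixed $\theta\in(1/2,\theta_*]$, and let $0\le\lambda\le M^{-1/\gamma}$. Put*

$$\Phi(z)=M^{-2r/\gamma}\max\Big\{1,\ \min\Big\{\frac{n^{-1/\gamma}}{\lambda},\ z^{1/\gamma-1}\Big\}\Big\},\qquad\text{with }1/0=\infty .$$

*(a) In the flat class, $\mathcal R_{\rm flat}(M,\lambda)=\widetilde\Theta(\Phi(\infty))$.*

*(b) In the exact class, $\widetilde\Omega(\Phi(n^u))\le\mathcal R_{\rm exact}(M,\lambda)\le\widetilde O(\Phi(M^2/n))$, where*

$$u=\begin{cases}2\theta-1,&\theta(4\gamma-2)\le\gamma,\\[2pt] \dfrac{2(1-\gamma)(1-\theta)}{3\gamma-2},&\text{otherwise}.\end{cases}$$

*In the first case the two bounds match. In both cases $u>0$.*

*The lower bounds in (a) and (b) hold for every $\theta\in(1/2,1)$ and $r\le1/2$. They use noiseless labels and kernels with $\mathcal N_\infty=\mathcal N$ and uniformly bounded eigenfunctions.*

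**Corollary 3.10** (The admissible ridges). *Let $M=\lfloor n^{\theta_*}\rfloor$. The following hold in both classes.*

1. *If $r>\gamma/2$, every $\lambda\in[0,\lambda_*]$ gives the rate $\widetilde O(n^{-2r/(2r+\gamma)})$. The same holds at $r=\gamma/2$ with $M=\lfloor\sqrt n/\log n\rfloor$.*
2. *If $r<\gamma/2$, every $\lambda\in[n^{-1/\gamma},\lambda_*]$ gives that rate. For each fixed $\eta>0$, every $\lambda\le n^{-1/\gamma-\eta}$ loses a power of $n$.*

**Corollary 3.11** (The best rate without a ridge). *Let $r<\gamma/2$. Then*

$$\min_{M\le n}\mathcal R_{\rm flat}(M,0)=\widetilde\Theta(n^{-r/\gamma}).$$

*For every fixed $\theta\in(0,1)$, the risk $\mathcal R_{\rm exact}(\lfloor n^\theta\rfloor,0)$ exceeds $n^{-2r/(2r+\gamma)}$ by a power of $n$. It is $\widetilde\Omega(n^{-r/\gamma})$ if $\gamma\le2/3$.*

## 4. Comparison and Discussion

*Table 1. Guarantees for KRR-Nyström, up to logarithms. The last three rows assume flat leverage.*

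| Result | Regularity | Ridge | Rate |
|---|---|---|---|
| Rudi et al. (2015) | $1/2\le r\le1$ | $\lambda_*$ | $n^{-2r/(2r+\gamma)}$ |
| Lin & Cevher (2018) | $2r+\gamma>1$ | $\lambda_*$ | $n^{-2r/(2r+\gamma)}$ |
| Li et al. (2023), $\alpha=\gamma$ | $0<r\le1$ | $\lambda_*$ | $n^{-2r/(2r+\gamma)}$ |
| Corollary 3.10 | $r\ge\gamma/2$ | $[0,\lambda_*]$ | $n^{-2r/(2r+\gamma)}$ |
| Corollary 3.10 | $r<\gamma/2$ | $[n^{-1/\gamma},\lambda_*]$, lower end sharp | $n^{-2r/(2r+\gamma)}$ |
| Corollary 3.11 | $r<\gamma/2$ | $0$ | $n^{-r/\gamma}$, sharp |

- **Subsampling can cause the overfitting.** On the noiseless problems of Lemma A.10, interpolation with all $n$ centers has risk $o(M^{-2r/\gamma})$ (Remark A.11). With only $M$ centers, the risk can be arbitrarily large.

- **Flatness cannot be omitted from Theorem 3.7.** Take $x=(j,s)$ uniform on $[n]\times\{\pm1\}$, with fair $\pm1$ labels. Let $K(x,x')=n^{1-1/\gamma}\mathbf 1[j=j']e_se_{s'}$, where $e_1=1$ and $e_{-1}=h\in(0,1)$. Assumption 3.3 holds with $F=2$. With probability at least $1/(2e)$, the first center has $s=-1$ and no other training point shares its $j$. By (1), $\widehat f_{M,0}$ then interpolates its label and equals $\pm1/h$ at $(j,1)$. The risk is at least $1/(2nh^2)$ for every $M\ge1$.

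- **What is not determined.** The bounds in Theorem 3.9(b) need not match when $\theta(4\gamma-2)>\gamma$. This does not affect the thresholds in the corollaries. The lower bounds are worst-case statements and do not assert that a particular standard kernel fails.

## 5. Conclusion

For kernels with flat leverage, uniform subsampling is a sufficient regularizer up to about $\sqrt n$ centers. This covers the realistic setting and the agnostic range $r\ge\gamma/2$. For rougher targets, the ridge in the benign-case theorem of Li et al. can be lowered from $n^{-1/(2r+\gamma)}$ to $n^{-1/\gamma}$ at a logarithmic cost. In the worst case it cannot be lowered by any further power of $n$.

## A. Proofs

Write $b=1/\gamma>1$, $\ell=\log n$ and $p_n=n/(64\ell)$. "With high probability" means with probability $1-o(1)$.

### A.1. Operator Inequalities

**Proposition A.1** (Matrix Chernoff; Tropp, 2012, Theorem 1.1). *Let $X_i$ be independent $D\times D$ matrices with $0\preceq X_i\preceq UI$ and $\sum\mathbb EX_i=wI$. Each of the inequalities $\sum X_i\succeq\frac w2I$ and $\sum X_i\preceq2wI$ fails with probability at most $De^{-w/(8U)}$.*

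**Proposition A.2** (Rudi et al., 2015, Lemma 6). *Let $P$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_M$. If $M\ge\max\{67,5\mathcal N_\infty(t)\}\log\frac{4\kappa^2}{t\delta}$, then $\|(I-P)C_t^{1/2}\|^2\le3t$ with probability at least $1-\delta$.*

**Lemma A.3.** *If $M\le n/2$ and $\max\{1,\mathcal N_\infty(t)\}\le p_n$, then with probability at least $1-1/n$,*

$$\|f\|_\rho^2\le4\|f\|_n^2+t\|f\|_K^2\qquad(f\in\mathcal H_M).\tag{2}$$

*Proof.* Condition on the centers, and give $\mathcal H_M$ the squared norm $\|f\|_\rho^2+t\|f\|_K^2$. For $i>M$, the quadratic forms $f(x_i)^2+t\|f\|_K^2$ are independent. They have mean $I$ and norm at most $2p_n$.

By Proposition A.1, their average is at least $I/2$, except with probability $Me^{-n/(32p_n)}\le1/n$. This average is at most $2\|f\|_n^2+t\|f\|_K^2$. Rearranging gives (2). ∎

**Lemma A.4** (Birthday bound). *Suppose Assumption 3.4 holds, $t\le1$ and $\mathcal N_\infty(t)>0$. With probability at least $1-4G^2M^2/\mathcal N_\infty(t)$,*

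$$\|f\|_K^2\le\frac{2Gn}{t\,\mathcal N_\infty(t)}\|f\|_n^2\qquad(f\in\mathcal H_M).$$

*Proof.* Let $T_{ij}=\langle K_{x_i},C_t^{-1}K_{x_j}\rangle_K$ for $i,j\le M$. Then $\mathbf K_{MM}\succeq tT$ and $T_{ii}\ge\mathcal N_\infty(t)/G$. For $i\ne j$,

$$\mathbb ET_{ij}^2=\operatorname{Tr}(C_t^{-1}C)^2\le\mathcal N_\infty(t).$$

By Markov's inequality, with the stated probability the off-diagonal part of $T$ has Frobenius norm at most $\mathcal N_\infty(t)/(2G)$. On that event $\mathbf K_{MM}\succeq\sigma I$, where $\sigma=t\mathcal N_\infty(t)/(2G)$. For $f=\sum_jc_jK_{x_j}$,

$$\|f\|_K^2=c^\top\mathbf K_{MM}c\le|\mathbf K_{MM}c|^2/\sigma\le n\|f\|_n^2/\sigma .$$

The last step uses that the centers are training points. ∎

### A.2. Error Decomposition and Upper Estimates

**Lemma A.5.** *Suppose Assumptions 3.2 and 3.3 hold, $\ell^2\le M\le n/2$, $0\le\lambda\le M^{-b}$, and $n$ is large. With probability at least $1-\delta-2/n$,*

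$$\|\widehat f_{M,\lambda}-f_\rho\|_\rho^2\lesssim\delta^{-1}\,\Gamma_\lambda\big((\ell/M)^{2rb}+M/n\big).$$

*Proof.* Let $t=(c_0\ell/M)^b\ge\lambda$. For a large constant $c_0$, both Lemma A.3 and Proposition A.2 apply at $t$, each with failure probability $1/n$.

Let $f_t$ minimize $\|f-f_\rho\|_\rho^2+t\|f\|_K^2$ over $\mathcal H$. Spectral calculus gives

$$\|f_t-f_\rho\|_\rho\le Rt^r,\qquad\|C_t^{-1/2}f_t\|_K=\|L^{r+1/2}(L+t)^{-3/2}g\|_\rho\le Rt^{r-1}.$$

On the event of Proposition A.2,

$$\|(I-P)f_t\|_\rho\le\|C_t^{1/2}(I-P)C_t^{1/2}\|\,Rt^{r-1}\le3Rt^r .$$

That event and the function $(I-P)f_t$ depend only on the centers, and $(I-P)f_t$ vanishes at the centers. Hence $\|f_\rho-Pf_t\|_n^2$, restricted to that event, has expectation $O(t^{2r})$.

Let $\varepsilon_i=y_i-f_\rho(x_i)$, and let $\Pi$ project $\mathbb R^n$ onto the sample values of $\mathcal H_M$. Then $\mathbb E\|\Pi\varepsilon\|_n^2\le B^2M/n$.

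Put $v=\widehat f_{M,\lambda}-Pf_t$ and $Z^2=\|v\|_n^2+\lambda\|v\|_K^2$. By (1),

$$Z^2=\langle y-Pf_t,v\rangle_n-\lambda\langle f_t,v\rangle_K .$$

By (2) and $\lambda\le t$,

$$\lambda|\langle f_t,v\rangle_K|\le\lambda Rt^{r-1}\big(4\|v\|_n^2+2t\|v\|_K^2\big)^{1/2}\le2Rt^rZ .$$

Therefore $Z\le\|f_\rho-Pf_t\|_n+\|\Pi\varepsilon\|_n+2Rt^r$. Finally, $\|\widehat f_{M,\lambda}-f_\rho\|_\rho\le\sqrt{\Gamma_\lambda}\,Z+4Rt^r$. Markov's inequality completes the proof. ∎

**Lemma A.6.** *Suppose Assumption 3.3 holds, $M\le n/2$ and $n$ is large. With probability at least $1-1/n$,*

$$\Gamma_\lambda\lesssim1+(\ell/n)^b/\lambda .$$

*In the exact class, with probability at least $1-\delta-1/n$,*

$$\Gamma_0\lesssim1+\ell^b\big(M^2/(\delta n)\big)^{b-1}.$$

*Proof.* Apply (2) at $t_n=(F/p_n)^b$. This gives the first bound.

For the second, apply Lemma A.4 at the $t$ with $t^{-\gamma}=4G^3M^2/\delta$. Since $\mathcal N_\infty(t)\ge t^{-\gamma}/G$, the failure probability is at most $\delta$. Outside that event, $\|f\|_K^2\lesssim n(M^2/\delta)^{b-1}\|f\|_n^2$ on $\mathcal H_M$. Insert this into (2) at $t_n$. ∎

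### A.3. Lower Estimates

#### A.3.1. Building blocks

Fix powers of two $N\in[n,2n)$ and $p\in[n/\ell^2,2n/\ell^2)$. Let $\rho_X$ be uniform on

$$\mathcal X=\{\pm1\}^{\mathbb N}\times\{\pm1\}^p\times\{\pm1,\pm\mathrm i\}\times\{\pm1\},\qquad x=(\omega,\xi,\zeta,s).$$

We often use $\mathbb E_\zeta(\operatorname{Re}\zeta w)^2=|w|^2/2$ for $w\in\mathbb C$.

For $q=2^j$, a *$q$-cell* is the set obtained by fixing the first $j$ digits of $\omega$. It has mass $1/q$. Let $\Delta_q(x,x')$ indicate that $x$ and $x'$ share a $q$-cell. For $0<h\le\pi/8$, define a background kernel and a spike kernel:

$$K^{\rm bg}=\sum_{q=1,2,4,\dots}q^{1-b}\Delta_q,\qquad K^{\rm sp}=\tau\,\Delta_N\operatorname{Re}\big(\zeta\bar\zeta'e^{\mathrm ih(s-s')}\big),\qquad\tau=N^{1-b}.$$

Call a kernel *invariant* if it is preserved by multiplying $(\omega,\xi,\zeta)$ by a fixed element and by the map $(\zeta,s)\mapsto(\bar\zeta,-s)$. A *block of size $q\ge1$* is a continuous invariant kernel whose integral operator has rank at most $4q$ and norm at most $q^{-b}$. Thus $q^{1-b}\Delta_q$ is a block of size $q$, and $K^{\rm sp}$ is a block of size $N$.

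**Lemma A.7.** *Let $K$ be $\beta K^{\rm bg}$ plus at most four blocks, with $\beta\in\{0,1\}$. Then $\mathcal N_\infty=\mathcal N$, and $\kappa$ and $F$ can be chosen depending only on $\gamma$. There is a complex eigenbasis bounded by $\sqrt2$. If $\beta=1$, then $\mathcal N(t)\ge t^{-\gamma}/4$ for $t\le1$.*

*Proof.* The symmetries act transitively, so $K(x,x)$ and $\mathcal N_x(t)$ do not depend on $x$. In particular, the diagonal of a block equals its trace, which is at most $4$.

The quantity $\mathcal N(t)$ is monotone and subadditive in the kernel. A block of size $q$ contributes at most $4q\min\{1,q^{-b}/t\}\le4t^{-\gamma}$. Summing the first expression over dyadic $q$ gives $O(t^{-\gamma})$ for the background. The single term with $q\le t^{-\gamma}<2q$ gives $\mathcal N(t)\ge q/2$.

Finally, for each character $\psi$ of $(\omega,\xi,\zeta)$, the operator $L$ preserves the two-dimensional space $\{\psi\cdot v(s)\}$. Unit vectors in that space are bounded by $\sqrt2$. ∎

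Let $m\ge N$ be a power of two. An ordered pair of centers is a *twin* if:

- they share an $m$-cell;
- both have $\zeta=1$, and their signs $s$ are $(1,-1)$;
- no other training point lies in their $N$-cell.

**Lemma A.8.** *If $k=M^2/m\to\infty$, there are at least $k/200$ twins with high probability.*

*Proof.* A given pair is a twin with probability $\pi=(1-1/N)^{n-2}/(64m)\ge1/(64em)$. Distinct twins are disjoint. Two disjoint pairs are both twins with probability at most

$$(64m)^{-2}(1-2/N)^{n-4}\le\pi^2(1-1/N)^{-4}.$$

The variance of the count is therefore negligible compared with its squared mean. Apply Chebyshev's inequality, noting that $64e<200$. ∎

**Lemma A.9** (Baseline bounds). *For every $M$ and $\lambda$, we have $\mathcal R_{\rm exact}(M,\lambda)\gtrsim M^{-2rb}$, with noiseless labels. For $M=\lfloor n^\theta\rfloor$ with fixed $\theta\in(0,1)$ and large $n$, also $\mathcal R_{\rm exact}(M,0)\gtrsim M/n$.*

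*Proof.* Take $K=K^{\rm bg}$ and a power of two $q\in[2M,4M)$.

For the first bound, let $f_\rho$ be $(2q)^{-rb}$ times digit number $\log_2(2q)$ of $\omega$. That digit is an eigenfunction with eigenvalue at least $(2q)^{-b}$, so Assumption 3.2 holds. Every $f\in\mathcal H_M$ is constant on each $q$-cell without a center. These cells have total mass at least $1/2$, so the risk is at least $\frac12(2q)^{-2rb}$.

For the second bound, use fair $\pm1$ labels. With high probability, every $q$-cell has at most $2n/q$ training points. Also $\Omega(M)$ cells have a center in each half. Indeed, this count has mean $\Omega(M)$ and changes by at most two when one center moves.

Choose such centers $z,z'$ in each of these cells. The function $K_z-K_{z'}$ is supported on the cell and has absolute value of order $q^{1-b}$ throughout it. Hence its population norm is at least a constant times its empirical norm.

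Normalize these functions and extend them to an empirical orthonormal basis $(e_j)$ of $\mathcal H_M$. Then

$$\mathbb E_y\|\widehat f_{M,0}\|_\rho^2=\frac1n\sum_j\|e_j\|_\rho^2\gtrsim M/n .$$

A nonnegative quadratic form $Q$ in independent signs satisfies $\mathbb EQ^2\le3(\mathbb EQ)^2$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/12>0.05$. ∎

#### A.3.2. Amplification of the approximation error

**Lemma A.10.** *Let $r\le1/2$ and $M=\lfloor n^\theta\rfloor$, with fixed $\theta\in(1/2,1)$. Let $m$ be a power of two, and suppose*

$$N\le m\le M^2/\ell,\qquad0<h\le\ell^{-3},\qquad h^4m/n\le(n/M)^{2b-2}\ell^{-4b-5}.\tag{3}$$

*For large $n$ there is a noiseless problem in the flat class such that, with high probability,*

$$\|\widehat f_{M,\lambda}-f_\rho\|_\rho^2\gtrsim\ell^{-2b-5}\,h^{-2}M^{-2rb}\qquad\text{for all }\lambda\in[0,h^2n^{-b}].$$

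*The problem lies in the exact class if $h^2\ge(N/m)^{b-1}$. All estimates are uniform in $m$ and $h$.*

*Proof.* We add three kernels to the building blocks. A *signal* carries the target. A *mask* makes it costly to fit the target unless coefficients cancel within $m$-cells. A *nugget* prevents a few centers from doing all the fitting.

**Step 1: the problem.** Put

$$d=\lceil M\ell^2\rceil,\qquad\mu=d^{-b},\qquad a=\mu^r,\qquad\nu=\tau h^2,\qquad k=M^2/m .$$

Define $\epsilon\in(0,\pi/2)$ by

$$\mu\sin\epsilon=\frac{\ell\nu}{\sqrt{pk}}.\tag{4}$$

This is possible because (3) gives

$$\frac{\ell^2\nu^2}{\mu^2pk}\lesssim\ell^{4b+4}\,h^4\,\frac mn\Big(\frac Mn\Big)^{2b-2}\le\frac1\ell .$$

Let $\Xi$ be a set of at most $2d$ nonconstant Walsh characters of the first $\log_2m$ digits of $\omega$, to be chosen in Step 2. Define

$$K^{\rm sig}=\mu\operatorname{Re}\big(\zeta\bar\zeta'e^{\mathrm i\epsilon(s-s')}\big),\qquad K^{\rm mask}=\mu\operatorname{Re}(\zeta\bar\zeta')\sum_{\chi\in\Xi}\chi(\omega)\chi(\omega'),\qquad K^{\rm nug}=\frac\nu p\langle\xi,\xi'\rangle .$$

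These are blocks of sizes $d$, $d$ and $p$. Set $\beta=1$ if $h^2\ge(N/m)^{b-1}$, and $\beta=0$ otherwise. In both cases $\beta m^{1-b}\le\nu$. Take

$$K=\beta K^{\rm bg}+K^{\rm sp}+K^{\rm sig}+K^{\rm mask}+K^{\rm nug},\qquad y=f_\rho(x)=a\operatorname{Im}(\zeta e^{\mathrm i\epsilon s}).$$

The signal kernel gives $\|L^{-1/2}f_\rho\|_\rho^2\le\|f_\rho\|_K^2\le a^2/\mu$, and clearly $\|f_\rho\|_\rho\le a$. By Hölder's inequality, $\|L^{-r}f_\rho\|_\rho\le a\mu^{-r}=1$. Lemma A.7 gives the other class conditions.

For $f=\sum_{j\le M}c_jK_{x_j}$, write $f^{\rm bg},\dots,f^{\rm nug}$ for its five components, with $\beta$ included in $f^{\rm bg}$. For each $m$-cell $J$ that contains a center, put

$$U_J=\sum_{j\le M:\,x_j\in J}c_j\zeta_j,\qquad V_J=\sum_{j\le M:\,x_j\in J}c_j\zeta_js_j .$$

Then $f^{\rm sig}=\operatorname{Re}(\zeta e^{\mathrm i\epsilon s}\bar S)$, where

$$S=\mu\cos\epsilon\sum_JU_J+\mathrm i\mu\sin\epsilon\sum_JV_J,\qquad\|f^{\rm sig}-f_\rho\|_\rho^2=\tfrac12|S-\mathrm ia|^2.\tag{5}$$

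**Step 2: a typical sample.** Choose a point $\omega_J$ in each occupied $m$-cell, and let $X=(\chi(\omega_J))_{J,\chi\in\Xi}$. We can fix $\Xi$ so that the following hold with high probability.

- **(E1)** $\frac d2I\preceq XX^\top\preceq2dI$.
- **(E2)** $\frac p2I\preceq(\langle\xi_i,\xi_j\rangle)_{i,j\le M}\preceq2pI$, and $\frac1n\sum_{i\le n}\xi_i\xi_i^\top\preceq2I$.
- **(E3)** There are $k_1\ge k/200$ twins, and at most $\ell k$ pairs of centers share an $m$-cell.
- **(E4)** There are at most $k/\ell^4$ ordered triples of distinct centers that lie in one $N$-cell and whose first two members share an $m$-cell.

For (E1) we choose frequencies at random, as in Candès et al. (2006). Include each of the $m$ characters independently with probability $d/m=o(1)$. Given the centers, $XX^\top$ is a sum of independent matrices of norm at most $M$, with total mean $dI$. Proposition A.1 bounds the failure probability by $2Me^{-\ell^2/8}$. With high probability, $|\Xi|\le2d$ and $\Xi$ omits the constant character. By Fubini's theorem, a suitable deterministic $\Xi$ exists.

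Event (E2) also follows from Proposition A.1. Events (E3) and (E4) follow from Lemma A.8 and Markov's inequality, since the expected numbers of pairs and triples are at most $k$ and $kM/n$.

By (E1) and (E2), every $f\in\mathcal H_M$ satisfies

$$\|f^{\rm mask}\|_\rho^2\ge\frac{\mu^2d}4\sum_J|U_J|^2,\qquad\|f^{\rm nug}\|_\rho^2\ge\frac{\nu^2}{2p}|c|^2,\qquad\|f^{\rm nug}\|_n^2\le\frac{4\nu^2}p|c|^2.\tag{6}$$

**Step 3: twins fit the sample.** Give each twin the coefficients $(c_*,-c_*)$, where $c_*=a/(2k_1\mu\sin\epsilon)$. Give the other centers coefficient zero. Then every $U_J$ vanishes and $S=\mathrm ia$. Thus $f^{\rm mask}=0$ and $f^{\rm sig}=f_\rho$. By (4),

$$|c|^2=2k_1c_*^2\lesssim\frac{a^2p}{\ell^2\nu^2}.$$

The functions $f^{\rm bg}$ and $f^{\rm sp}$ are supported on the $N$-cells of the twins, so they vanish at all other training points. At a member of a twin,

$$|f^{\rm sp}|=\tau c_*(1-\cos2h)\le2\nu c_*,\qquad|f^{\rm bg}|\le\beta c_*\sum_{q>m}q^{1-b}\lesssim\nu c_*,$$

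where the sum is over dyadic $q$. Together with (6), this gives $\|f-f_\rho\|_n^2\lesssim\nu^2|c|^2/p\lesssim a^2/\ell^2$.

Evaluating $\|f\|_K^2=\sum_jc_jf(x_j)$ component by component gives $\|f\|_K^2\lesssim\nu|c|^2+a^2/\mu$. For large $n$ we have $\lambda\le\nu/p$ and $\nu/(p\mu)=o(1)$. Hence the training objective of $f$ is $o(a^2)$, and so

$$\|\widehat f_{M,\lambda}-f_\rho\|_n^2=o(a^2).\tag{7}$$

**Step 4: the sample controls three components.** We show that with high probability, every $f\in\mathcal H_M$ satisfies

$$\|f^{\rm nug}\|_\rho^2+\|f^{\rm mask}\|_\rho^2+\|f^{\rm sig}-f_\rho\|_\rho^2\le4\|f-f_\rho\|_n^2.\tag{8}$$

Let $E$ be the union of the $p$-cells that contain no center. On $E$, the spike $f^{\rm sp}$ vanishes and $f^{\rm bg}$ is constant on $p$-cells. So $f-f_\rho$ agrees on $E$ with the orthogonal sum

$$w=\mathbf 1_Ef^{\rm bg}+f^{\rm nug}+f^{\rm mask}+(f^{\rm sig}-f_\rho).$$

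First we check that $\|\mathbf 1_{E^c}w\|_\rho^2=o(1)\|w\|_\rho^2$. The conditional second moments of $f^{\rm nug}$ and $f^{\rm sig}-f_\rho$ given $\omega$ are constant. Each therefore has at most a fraction $M/p$ of its squared norm on $E^c$.

The mask has the form $\operatorname{Re}(\zeta W(\omega))$ with $W=\sum_{\chi\in\Xi}w_\chi\chi$. Let $\Omega_0$ be the subgroup of sequences whose first $\log_2p$ digits equal $1$. The translates $\omega_J\Omega_0$ cover $E^c$, so (E1) gives

$$\int_{E^c}|W|^2\le\int_{\Omega_0}\sum_J|W(\omega_J\omega)|^2\,d\omega\le\frac{2d}p\sum_\chi|w_\chi|^2 .$$

Since $d/p\to0$, the claim about $\mathbf 1_{E^c}w$ follows.

Next, $w$ lies in the span of the $p$-cell indicators, the coordinates of $\xi$, and the real and imaginary parts of $\zeta e^{\mathrm i\epsilon s}$ and of $\zeta\chi$ for $\chi\in\Xi$. After normalization these functions form an orthonormal system $v(x)$, with $|v(x)|^2=2p+2|\Xi|+2\le3p$.

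Condition on the centers. For $i>M$, consider the independent matrices

$$\mathbf 1_E(x_i)\,v(x_i)v(x_i)^\top+\mathbb E_x\big[\mathbf 1_{E^c}(x)\,v(x)v(x)^\top\big].$$

They have mean $I$ and norm at most $3p+1$. Since $n/p\ge\ell^2/2$, Proposition A.1 gives, with high probability and for all such $w$,

$$\frac1{n-M}\sum_{i>M}\mathbf 1_E(x_i)w(x_i)^2\ge\tfrac12\|w\|_\rho^2-\|\mathbf 1_{E^c}w\|_\rho^2\ge\tfrac13\|w\|_\rho^2 .$$

This proves (8).

**Step 5: every good fit uses colliding centers.** From now on let $f=\widehat f_{M,\lambda}$. By (5)–(8) and the Cauchy–Schwarz inequality,

$$|S-\mathrm ia|=o(a),\qquad\mu\sum_J|U_J|=o(a),\qquad|c|\le a\sqrt p/\nu .$$

Hence $\mu\sin\epsilon\sum_J|V_J|\ge(1-o(1))a$. Divide the occupied $m$-cells into three types.

1. All centers in $J$ have the same sign $s$. Then $|V_J|=|U_J|$, so these cells contribute $o(a)$.
2. Both signs occur in $J$, and its $N$-cell contains at least three centers. By (E4), these cells contain at most $k/\ell^4$ centers in total. By (4), they contribute at most $\mu\sin\epsilon\,\sqrt k\,\ell^{-2}|c|\le a/\ell$.
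3. The cell $J$ contains two centers of opposite signs, and its $N$-cell contains no other center.

Cells of type 3 must therefore contribute at least $a/2$. There are at most $\ell k$ of them, so

$$\sum_{J\text{ of type 3}}|V_J|^2\ge\frac{a^2}{4\ell k\mu^2\sin^2\epsilon}=\frac{a^2p}{4\ell^3\nu^2}.\tag{9}$$

**Step 6: colliding centers create spikes.** Let $x_j,x_{j'}$ be the centers in a cell $J$ of type 3, with $s_j=1$. The angle between $\zeta_je^{\mathrm ih}$ and $\zeta_{j'}e^{-\mathrm ih}$ lies in $2h+\frac\pi2\mathbb Z$. Since $h\le\pi/8$,

$$\big|c_j\zeta_je^{\mathrm ih}+c_{j'}\zeta_{j'}e^{-\mathrm ih}\big|^2\ge(1-\cos2h)(c_j^2+c_{j'}^2)\ge\sin^2h\,|V_J|^2 .$$

Cells of type 3 lie in distinct $N$-cells. By (9),

$$\|f^{\rm sp}\|_\rho^2\ge\frac{\tau^2\sin^2h}{2N}\cdot\frac{a^2p}{4\ell^3\nu^2}\gtrsim\frac{a^2}{h^2\ell^5}\ge\ell a^2 .$$

The part of $f-f_\rho$ that is odd in $\zeta$ is $f^{\rm sp}+f^{\rm mask}+f^{\rm sig}-f_\rho$. By (7) and (8),

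$$\|f-f_\rho\|_\rho\ge\|f^{\rm sp}\|_\rho-o(a).$$

Finally, $a^2\gtrsim M^{-2rb}\ell^{-2b}$ because $r\le1/2$. ∎

*Remark A.11.* With all $n$ centers and $\lambda=0$, the estimator on this problem is the projection of $f_\rho$ onto $\mathcal H_n$. By Proposition A.2, its risk is $O((\ell/n)^b\,a^2/\mu)=o(a^2)$ with high probability.

### A.4. Proof of Main Results

*Proof of Theorem 3.7.* Suppose first that $\mathcal N_\infty(t)\le p_n$ for all $t>0$. The events in Lemma A.3 decrease as $t\downarrow0$. Passing to the limit gives $\Gamma_0\le4$ with probability at least $1-1/n$.

Otherwise, note that $\mathcal N_\infty$ is continuous, because $\mathcal N_\infty(t)\le\mathcal N_\infty(t')\le(t/t')\mathcal N_\infty(t)$ for $t'\le t$. Since $\mathcal N_\infty(1)\le\kappa^2\le p_n$, some $t\le1$ has $\mathcal N_\infty(t)=p_n$. Lemmas A.3 and A.4 at this $t$ give $\Gamma_0\le4+2Gn/p_n$, except with probability $1/n+4G^2M^2/p_n$.

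This is the first statement. The risk bound follows from Lemma A.5 with $\delta=0.01$. ∎

*Proof of Theorem 3.8.* Let $q$ be the power of two in $[2M_n,4M_n)$, so that $q\le N$. Take $K=q^{1-b}\Delta_q+K^{\rm sp}$. Let the labels be $\pm1$, independent of $x$, with mean $a=q^{-rb}$. The constant function has eigenvalue $q^{-b}$, so Assumption 3.2 holds. Lemma A.7 gives the other assumptions.

If $M\le M_n$, every element of $\mathcal H_M$ vanishes on at least half of the $q$-cells. Its risk is at least $a^2/2$.

Now apply Lemma A.8 with $m=N$ to the first $M_n$ points. The number of twins tends to infinity, and twins are disjoint. So with high probability some twin $(z,z')$ has labels $(1,-1)$.

For every $M\ge M_n$, the function $v=K_z-K_{z'}$ belongs to $\mathcal H_M$. It vanishes at all other training points, and $v(z)=-v(z')\ne0$. Equation (1) therefore forces

$$\widehat f_{M,0}(z)-\widehat f_{M,0}(z')=2 .$$

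On their $N$-cell, the estimator is a constant plus $\operatorname{Re}(w\zeta e^{\mathrm ihs})$ for some $w\in\mathbb C$. Hence $|w|\sin h\ge1$, and the risk is at least $|w|^2/(2N)\ge1/(4nh^2)$. Choose $h$ small enough that this exceeds $A_n$. ∎

*Proof of Theorem 3.9.* Since $\theta\le\theta_*$, we have $M/n\le M^{-2rb}$. Both upper bounds follow from Lemmas A.5 and A.6 with $\delta=0.01$. Also $\theta_*>1/2$ implies $r<1/2$, so it remains to prove the lower bounds for $r\le1/2$ and $\theta\in(1/2,1)$.

For (a), Lemma A.9 suffices if $\lambda n^b>\ell^{-6}$. Otherwise apply Lemma A.10 with $m=N$ and $h^2=\lambda n^b$. If $\lambda=0$, let $h\downarrow0$ instead. Conditions (3) hold for large $n$ because $1/2<\theta<1$.

For (b), observe that $u$ is the largest number satisfying

$$u\le2\theta-1,\qquad u(3-2b)\le(1-\theta)(2b-2).$$

Put $\Lambda=\min\{n^{-b}/\lambda,\ n^{u(b-1)}\}$, and fix a large constant $A\ge2$. If $\Lambda$ is at most a sufficiently large fixed power of $\ell$, Lemma A.9 suffices. Otherwise let $m$ be the largest power of two with $m/N\le\Lambda^{1/(b-1)}\ell^{-A}$, and set $h^2=(N/m)^{b-1}$.

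Then $N\le m\le M^2/\ell$, $h\le\ell^{-3}$, $\lambda\le h^2n^{-b}$ and $h^{-2}=\widetilde\Theta(\Lambda)$. Moreover,

$$h^4m/n\le2(m/N)^{3-2b}.$$

If $b\ge3/2$, the right side is at most $2$. If $b<3/2$, it is at most $2(n/M)^{2b-2}\ell^{-A(3-2b)}$. In both cases (3) holds for large $A$ and $n$. Lemma A.10 now gives the lower bound in the exact class. ∎

*Proof of Corollary 3.10.* If $r>\gamma/2$, then $\theta_*<1/2$ and Theorem 3.7 applies. It also applies at $r=\gamma/2$ with the stated $M$. If $r<\gamma/2$, apply Theorem 3.9 with $\theta=\theta_*$. For $\lambda\le n^{-b-\eta}$, the loss is at least $n^{\min\{\eta,u(b-1)\}}$, up to logarithms. ∎

*Proof of Corollary 3.11.* For the flat class, use Theorem 3.7 with $M=\lfloor\sqrt n/\ell\rfloor$ and Theorem 3.8 with $M_n=\lfloor\sqrt n\,\ell\rfloor$ and $A_n=1$.

In the exact class, Lemma A.9 gives a polynomial loss when $\theta\ne\theta_*$. Theorem 3.9(b) gives one when $\theta=\theta_*$.

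Finally, let $\gamma\le2/3$. For $\theta\le1/2$, Lemma A.9 gives $\Omega(n^{-rb})$. For $\theta>1/2$, Theorem 3.9(b) gives a lower bound with exponent

$$-2rb\theta+(2\theta-1)(b-1)=-rb+(2\theta-1)\,b\,(1-\gamma-r).$$

This is at least $-rb$, because $r<\gamma/2\le1-\gamma$. ∎
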